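\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\medskip\noindent{\it Proof.}}{\hfill$\square$\par\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sm}{\operatorname{softmax}_{\beta}}

\title{A One-Line Proof of the Softmax Error Bound\\ in Continuous Action Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax value estimation in continuous control is justified by a theorem of Pan, Cai and Huang, which bounds the gap between the max and the Boltzmann softmax through the volume of the near-optimal actions. Their proof goes through the log-sum-exp operator and the entropy of the Boltzmann distribution. In this paper, we center the Q-function at its own softmax value, after which the theorem takes one line and needs only the inequality $1+y\le e^y$. The bound obtained is stronger, since the volume of the action space enters through its logarithm. We then derive the error bound for softmax value iteration, and supply a sign condition that its original statement omits. The same centering also gives the best possible bound on the gap in terms of these volumes.
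\end{abstract}

\section{Introduction}
The Boltzmann softmax operator estimates the value of a state by an exponentially weighted average of its Q-values. It is not a non-expansion \cite{asadi}, so the usual contraction argument does not apply to it, and error bounds are obtained by comparing it with the max operator instead. For finitely many actions, such comparisons are given in \cite{odonoghue,song,pan19}.

For continuous actions, the comparison is the main theorem of Pan, Cai and Huang \cite[Theorem~1]{pan20}, and it underlies their SD2 and SD3 algorithms. Let $|\A|$ be the volume of the action space, $F$ the volume of the $\epsilon$-optimal actions, and $\beta$ the softmax parameter. The theorem says that the maximum $M$ and the softmax value $m$ of a Q-function satisfy
\begin{equation}\label{eq:original}
0\le M-m\le \epsilon+\frac{|\A|-1-\ln F}{\beta}.
\end{equation}
Their proof places a third operator, log-sum-exp, between the two. It identifies the distance from log-sum-exp to softmax as an entropy, bounds that entropy, and then compares log-sum-exp with max. Proofs of related estimates use the convexity of log-sum-exp \cite{jeong} or Jensen's inequality for a Gibbs measure \cite{beltran}.

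In this paper, we prove Eq.~\eqref{eq:original} directly. Put $x=\beta(Q-m)$. The definition of $m$ says exactly that $\int xe^x\,da=0$, and therefore
\[
Fe^{\beta(M-m-\epsilon)}\;\le\;\int_{\A}e^x\,da\;=\;\int_{\A}(1-x)e^x\,da\;\le\;|\A|.
\]
Taking logarithms gives Eq.~\eqref{eq:original} with the smaller number $\ln|\A|$ in place of $|\A|-1$.

We first state this bound and apply it to value iteration. Next, we insert two other scalar inequalities into the identity $\int xe^x\,da=0$. One gives the optimal form of Eq.~\eqref{eq:original}. The other gives the inequality used in \cite{pan20} to compare SD3 with TD3. Neither is needed for the main theorem, whose full proof is in Appendix~\ref{app:gap}.

\section{Preliminaries}
We work with a Markov decision process $(\mathcal S,\A,r,p,\gamma)$ with a bounded measurable reward $r$, a transition kernel $p$, and $\gamma\in(0,1)$. As usual, the optimal value function $V^*$ is taken to be bounded and measurable and to satisfy
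\[
V^*(s)=\max_a Q^*(s,a),\qquad Q^*(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}[V^*(s')].
\]
The action space carries a measure $da$ with total mass $|\A|=\int_{\A}1\,da\in(0,\infty)$. The setting of \cite{pan20} is Lebesgue measure on a bounded set, but any such measure is allowed here. A maximum that is not attained is read as a supremum.

Let $\beta>0$, and let $Q(s,\cdot)$ be real-valued, measurable and bounded above. Then $e^{\beta Q}$ and $Qe^{\beta Q}$ are bounded in $a$, so the softmax operator
\begin{equation}\label{eq:def}
\sm(Q(s,\cdot))=\frac{\int_{\A}Q(s,a)e^{\beta Q(s,a)}\,da}{\int_{\A}e^{\beta Q(s,a)}\,da}
\end{equation}
is well defined. Following \cite{pan20}, for $\epsilon\ge0$ we write
\[
\C(Q,s,\epsilon)=\Big\{a\in\A: Q(s,a)\ge\max_{a'}Q(s,a')-\epsilon\Big\},\qquad
F(Q,s,\epsilon)=\int_{\C(Q,s,\epsilon)}1\,da .
\]
When such a volume is zero, the upper bounds below are read as $+\infty$.

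\section{Analysis of the Softmax Gap in Continuous Action Space}\label{sec:analysis}
This section bounds the gap at a single state, carries the bound through value iteration, and then determines how far it can be improved.

Theorem~\ref{thm:gap} is the main result, and its proof is in Appendix~\ref{app:gap}. Leaving out the middle bound gives \cite[Theorem~1]{pan20}.

\begin{theorem}\label{thm:gap}
For every state $s$, every $\beta>0$ and every $\epsilon\ge0$,
\[
0\le\max_aQ(s,a)-\sm(Q(s,\cdot))
\le\epsilon+\frac1\beta\ln\frac{|\A|}{F(Q,s,\epsilon)}
\le\epsilon+\frac{|\A|-1-\ln F(Q,s,\epsilon)}{\beta}.
\]
\end{theorem}

\noindent{\bf Remark.}
The middle bound depends only on the fraction of actions that are $\epsilon$-optimal, so it does not change with the units in which actions are measured. It vanishes when $Q(s,\cdot)$ is constant and $\epsilon=0$, a case that takes a separate computation in \cite{pan20}. For $\A=[-1,1]^d$, it replaces the term $2^d-1$ by $d\ln2$.

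\medskip
Softmax value iteration starts from a bounded measurable $V_0$ and sets, for $k\ge1$,
\[
Q_k(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}[V_{k-1}(s')],\qquad V_k(s)=\sm(Q_k(s,\cdot)).
\]
Theorem~\ref{thm:vi} follows from Theorem~\ref{thm:gap} by the standard error recursion, which is also used in \cite{pan19,pan20}. The proof is in Appendix~\ref{app:vi}.

\begin{theorem}\label{thm:vi}
Let $\epsilon\ge0$ and $F_k=\inf_sF(Q_k,s,\epsilon)$. For every $t\ge0$,
\begin{equation}\label{eq:vi}
\|V_t-V^*\|_\infty\le\gamma^t\|V_0-V^*\|_\infty
+\sum_{k=1}^t\gamma^{t-k}\Big(\epsilon+\frac1\beta\ln\frac{|\A|}{F_k}\Big).
\end{equation}
In particular, if $\beta\epsilon+|\A|\ge1$, then
\begin{equation}\label{eq:vi-original}
\|V_t-V^*\|_\infty\le\gamma^t\|V_0-V^*\|_\infty
+\frac{\beta\epsilon+|\A|-1}{(1-\gamma)\beta}-\sum_{k=1}^t\gamma^{t-k}\frac{\ln F_k}{\beta}.
\end{equation}
\end{theorem}

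\noindent{\bf Remark.}
Eq.~\eqref{eq:vi-original} is \cite[Theorem~2]{pan20}, which is stated there without the condition $\beta\epsilon+|\A|\ge1$. The condition holds for $[-1,1]^d$, but it cannot be dropped. Take a single state, $r=0$ and $V_0=0$, so that $V_1=V^*=0$ and $F_1=|\A|$. At $t=1$, Eq.~\eqref{eq:vi-original} becomes
\[
0\le\frac{\beta\epsilon+|\A|-1}{1-\gamma}-\ln|\A|.
\]
Whenever $\beta\epsilon+|\A|<1$, this fails for $\gamma$ close to $1$. One instance is $\A=[0,\frac12]$, $\beta=1$, $\epsilon=\frac14$, $\gamma=0.9$. Eq.~\eqref{eq:vi} holds in all cases.

\medskip
The worst case of the gap can be found exactly. For $z\ge0$, let $W(z)$ be the Lambert function, that is, the unique $w\ge0$ with $we^w=z$. The proof of Theorem~\ref{thm:sharp} is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
If $F=F(Q,s,\epsilon)>0$, then
\begin{equation}\label{eq:sharp}
\max_aQ(s,a)-\sm(Q(s,\cdot))\le\epsilon+\frac1\beta\,W\Big(\frac{|\A|-F}{eF}\Big).
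\end{equation}
For all prescribed values $\beta>0$, $\epsilon\ge0$ and $0<F\le|\A|$, some bounded measurable function on an interval attains equality.
\end{theorem}

\section{The Centering Identity in Actor-Critic}\label{sec:ac}
The bias results for SD2 and SD3 \cite[Theorems~3 and~4]{pan20} are reduced there to the fact that the softmax lies between the mean and the max. The comparison with the mean is proved there by differentiating in $\beta$ and applying the Cauchy--Schwarz inequality. Centering avoids both steps, as shown in Appendix~\ref{app:mean}.

\begin{theorem}\label{thm:mean}
If $Q(s,\cdot)$ is bounded, then
\begin{equation}\label{eq:mean}
\frac1{|\A|}\int_{\A}Q(s,a)\,da\le\sm(Q(s,\cdot))\le\max_aQ(s,a).
\end{equation}
\end{theorem}

If the target action maximizes the critic on the set over which the softmax is taken, the right side of Eq.~\eqref{eq:mean} is the DDPG estimate. If $Q$ is the minimum of two critics and $da$ is the law of the perturbed target action, the left side is the expected TD3 estimate. These are the two identifications made in \cite{pan20}. They concern the exact operator, and we make no claim about its sampled approximation.

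\section{Related Work}
For $n$ actions, O'Donoghue et al.\ \cite{odonoghue} bound the gap by $n/(e\beta)$. They center at the maximum and use $ye^{-y}\le1/e$, which is also the scalar inequality behind Theorem~\ref{thm:sharp}. Song et al.\ \cite{song} give upper and lower bounds, and the bound $(\ln n)/\beta$ appears in \cite{pan19,jeong}. In continuous action space, Lyu et al.\ \cite{lyu} extend the analysis of \cite{pan20} to other weight functions and keep the term $|\A|-1$.

The ingredients of our proof are familiar. The identity $\int xe^x\,da=0$ says that the advantage has mean zero under the policy; see, e.g., \cite{odonoghue}. The inequality $\int e^x\,da\le|\A|$ says that softmax dominates the mellowmax operator of Asadi and Littman \cite{asadi}. This is known from Kozuno et al.\ \cite[Lemma~4]{kozuno} and Tang and Agrawal \cite[Theorem~B.2]{tang}, and it is a standard consequence of Jensen's inequality for Gibbs measures; see, e.g., Beltr\'an and Hardy \cite[Section~2]{beltran}. Restricting the integral to near-optimal actions is taken from \cite{pan20}, and occurs earlier in the analysis of the exponential mechanism \cite{mcsherry}. The logarithmic bound in Theorem~\ref{thm:gap} can thus be assembled from earlier results, and our contribution to it is the direct proof. Theorem~\ref{thm:mean} is a case of Chebyshev's association inequality, for which centering is a classical method.

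For $n$ actions with $F=1$, the constant in Theorem~\ref{thm:sharp} is $W((n-1)/e)$. It already appears in the analysis of self-attention by Kim et al.\ \cite{kim}, and the Lambert function solves the analogous optimization in logit pricing \cite{aravindakshan}. Theorem~\ref{thm:sharp} is the version for general measures and $\epsilon\ge0$.

\section{Conclusion}
We have proved the softmax error bound of \cite{pan20}, in a stronger form, from the identity $\int xe^x\,da=0$ for $x=\beta(Q-\sm Q)$. This identity gives (i) the main bound when combined with $xe^x\ge e^x-1$, (ii) the optimal bound when combined with $xe^x\ge-1/e$, and (iii) the comparison with the mean when combined with $xe^x\ge x$. A natural next step is to add the sampling error of the estimator used in practice.

\appendix

\section{Proofs in Section~\ref{sec:analysis}}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
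Fix $s$, and write $M=\max_aQ(s,a)$, $m=\sm(Q(s,\cdot))$, $\C=\C(Q,s,\epsilon)$ and $F=F(Q,s,\epsilon)$.

\medskip\noindent\textbf{Theorem~\ref{thm:gap}}
\emph{For $\beta>0$ and $\epsilon\ge0$,
\[
0\le M-m\le\epsilon+\frac1\beta\ln\frac{|\A|}{F}\le\epsilon+\frac{|\A|-1-\ln F}{\beta}.
\]}

\begin{proof}
Since $m$ is a weighted average of $Q(s,\cdot)$, we have $m\le M$. Put $x(a)=\beta(Q(s,a)-m)$. Eq.~\eqref{eq:def} says that $\int_{\A}(Q-m)e^{\beta Q}\,da=0$, or equivalently
\begin{equation}\label{eq:center}
\int_{\A}xe^x\,da=0.
\end{equation}
We have $x\ge\beta(M-m-\epsilon)$ on $\C$, and $1-x\le e^{-x}$ everywhere. Hence
\begin{equation}\label{eq:line}
Fe^{\beta(M-m-\epsilon)}\le\int_{\A}e^x\,da=\int_{\A}(1-x)e^x\,da\le|\A|\le e^{|\A|-1}.
\end{equation}
If $F>0$, take logarithms. If $F=0$, the upper bounds are infinite.
\end{proof}

\subsubsection{Discussion of Theorem~\ref{thm:gap} and Earlier Proofs}
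The earlier arguments known to us work with the logarithm of the partition function $Z=\int e^{\beta Q}\,da$, and relate it to $m$ in one of three ways.
\begin{itemize}
\item The entropy argument \cite{kozuno,pan20} forms the density $\pi=e^{\beta Q}/Z$, proves the identity $\ln Z-\beta m=-\int\pi\ln\pi\,da$, and bounds the entropy.
\item The convexity argument \cite{jeong}, given for finitely many actions, uses the convexity of log-sum-exp, its gradient, and the supporting hyperplane inequality.
\item The Gibbs measure argument \cite{beltran} writes a ratio of partition functions as an expectation under $\pi$ and applies Jensen's inequality.
\end{itemize}
Eq.~\eqref{eq:line} needs no auxiliary operator, entropy, gradient or change of measure. It only integrates pointwise inequalities.

The last of the three arguments is the closest to ours, and our saving over it is the smallest. Jensen's inequality is proved from a tangent line at the mean. After centering, that tangent line is $1-x\le e^{-x}$ and the factor $Z$ drops out, so the general inequality and the normalization are both unnecessary. The pointwise form is also what leads to Theorem~\ref{thm:sharp}.

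Our scalar inequality is the inequality $-y\ln y\le1-y$ of \cite{pan20}, written in the variable $x=\ln y$. There it is applied to $y=\pi$, which leaves $\ln Z$ to be eliminated and produces the term $|\A|-1$. Here it is applied to $y=e^{\beta(Q-m)}$, for which the integral of the left side is zero.

\subsection{Proof of Theorem~\ref{thm:vi}}\label{app:vi}
\textbf{Theorem~\ref{thm:vi}}
\emph{Eq.~\eqref{eq:vi} holds for all $t\ge0$, and so does Eq.~\eqref{eq:vi-original} if $\beta\epsilon+|\A|\ge1$.}

\begin{proof}
We may assume that $F_1,\dots,F_t>0$. Let $\delta_k=\epsilon+\beta^{-1}\ln(|\A|/F_k)$. Theorem~\ref{thm:gap} gives $|V_k(s)-\max_aQ_k(s,a)|\le\delta_k$ for all $s$. Since $V^*(s)=\max_aQ^*(s,a)$,
\[
|V_k(s)-V^*(s)|\le\delta_k+\max_a|Q_k(s,a)-Q^*(s,a)|\le\delta_k+\gamma\|V_{k-1}-V^*\|_\infty .
\]
Induction on $k$ gives Eq.~\eqref{eq:vi}. Now let $\kappa=\beta\epsilon+|\A|-1$, so that $\beta\delta_k\le\kappa-\ln F_k$. If $\kappa\ge0$, then $\kappa\sum_{k=1}^t\gamma^{t-k}\le\kappa/(1-\gamma)$, and Eq.~\eqref{eq:vi-original} follows.
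\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\textbf{Theorem~\ref{thm:sharp}}
\emph{Eq.~\eqref{eq:sharp} holds whenever $F>0$, and equality is possible for all $\beta>0$, $\epsilon\ge0$ and $0<F\le|\A|$.}

\begin{proof}
Keep the notation of Appendix~\ref{app:gap}, and let $u=\beta(M-m-\epsilon)$ and $w=W\big((|\A|-F)/(eF)\big)$. We must show that $u\le w$, so we may assume that $u>0$. On $\C$ we have $x\ge u$, and thus $xe^x\ge ue^u$. Elsewhere we use $xe^x\ge-1/e$, which follows from $-x\le e^{-x-1}$. By Eq.~\eqref{eq:center},
\[
0\ge Fue^u-\frac{|\A|-F}{e}=F\,(ue^u-we^w).
\]
Since $y\mapsto ye^y$ is strictly increasing on $[0,\infty)$, we get $u\le w$.

For equality, let $0<f\le L$, $\A=[0,L]$ and $w=W\big((L-f)/(ef)\big)$. Define
\[
Q(s,0)=\epsilon,\qquad Q(s,a)=0\ \text{ on }(0,f],\qquad Q(s,a)=-\frac{1+w}{\beta}\ \text{ on }(f,L].
\]
Then $M=\epsilon$, $\C=[0,f]$ and $F=f$. The definition of $w$ gives $(L-f)e^{-1-w}=fw$, so by Eq.~\eqref{eq:def},
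\[
m=-\frac{1+w}{\beta}\cdot\frac{fw}{f+fw}=-\frac w\beta .
\]
Hence $M-m=\epsilon+w/\beta$.
\end{proof}

\section{Proofs in Section~\ref{sec:ac}}

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
\textbf{Theorem~\ref{thm:mean}}
\emph{If $Q(s,\cdot)$ is bounded, then $|\A|^{-1}\int_{\A}Q(s,a)\,da\le m\le M$.}

\begin{proof}
The inequality $m\le M$ is part of Theorem~\ref{thm:gap}. The numbers $x$ and $e^x-1$ have the same sign, so $x\le xe^x$. Eq.~\eqref{eq:center} then gives $\int_{\A}x\,da\le0$, that is, $\int_{\A}Q(s,a)\,da\le m|\A|$.
\end{proof}

\end{document}
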